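\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\lse}{\mathrm{lse}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropy-Regularized Average-Reward Mean-Field Games:\\
A Short Proof of Contraction and Model-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

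\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the results of Akba\c{s}, Sald\i, Anahtarci and Kariksiz on entropy-regularized mean-field games with average reward: for weakly coupled dynamics and high temperature, the equilibrium operator is a contraction, and the equilibrium can be learned from a simulator at an explicit rate. The hardest ingredient is a mean-square bound for soft Q-learning, which they deduce from a general theorem on stochastic approximation. We prove it directly, by measuring the error in the $\ell^p$-norm of its pairwise differences. For a suitable $p$, the Bellman operator still contracts in this seminorm, and the square of the seminorm is smooth. The bound then follows from one scalar recursion. We obtain the same contraction constant and smaller learning constants, and we need only pairwise overlap of the transition probabilities in place of minorization.

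\smallskip\noindent\textbf{MSC2020 subject classification:} 91A16, 90C40, 62L20
\end{abstract}

\section{Introduction}

In a mean-field game \cite{HMC06,LL07}, an agent solves a control problem whose data depend on the distribution of a large population. The population is in stationary equilibrium if an optimal policy leaves its distribution unchanged. A natural way to find an equilibrium is to compute the best response, move the population one step, and repeat. One would like to know when this converges, and whether it still converges when both steps are estimated from samples.

Akba\c{s}, Sald\i, Anahtarci and Kariksiz \cite{ASAK26} answered both questions for finite games with entropy regularization and long-run average reward. They prove that the exact iteration is a contraction under explicit conditions, and they bound the error of its sampled version. This paper gives a simpler proof of both theorems. It uses Banach's fixed point theorem, calculus and elementary inequalities, and it quotes no result from \cite{ASAK26} or from the theory of stochastic approximation.

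\subsection{Background and related work}

\paragraph{Regularized mean-field games.}
Alternating Q-learning with a population update was proposed in \cite{GHXZ19}. Regularization was used to obtain a contraction in \cite{CK21,AKS23}. Our treatment of the outer iteration keeps the strategy of \cite{AKS23,ASAK26}: show that the optimal Q-function is Lipschitz in the population, then propagate the sampling errors through the contraction. For the single-agent problem, span contraction under overlapping transition probabilities is classical \cite[Section~6.6]{Put94}. The soft optimality equation and the regularity of the softmax are also standard \cite{NJG17,GP17}.

\paragraph{Contractive stochastic approximation.}
The squared supremum norm and the squared span are not smooth, which obstructs the usual second-moment argument. Chen, Maguluri, Shakkottai and Shanmugam \cite{CMSS20} overcome this with a generalized Moreau envelope. The method is extended to the span and other seminorms in \cite{ZZM21,CZZHM25} and surveyed in \cite{CM26}. The most elementary alternative we know is due to Chandak \cite{Cha26}, who builds on Bravo and Cominetti \cite{BC24}. He subtracts an averaged noise sequence from the iterates, estimates the two resulting sequences separately, and closes the estimates by an induction showing that second moments stay bounded.

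\paragraph{The use of $\ell^p$-norms.}
Our argument combines two known ideas. First, the squared $\ell^p$-norm is smooth and approximates the squared maximum. This is the idea behind Nemirovski's inequality \cite{DGVW10}, and it supplies the logarithmic dependence on dimension in both \cite{CMSS20} and \cite{Cha26}. It is pointed out in \cite{CMSS20} that this function is the natural Lyapunov function for an $\ell^p$-contraction; see \cite{BS97} for the continuous-time antecedent. Second, a contraction in the supremum norm is also an $\ell^p$-contraction when $p$ is large. Lee and Na \cite{LN24} use this to prove stability of the differential equations of standard and soft Q-learning, and hence asymptotic convergence. We carry their observation over to the span, and choose $p$ so as to obtain a finite-sample bound.

\subsection{The simplification made in this paper}

The analysis of soft Q-learning in \cite{ASAK26} has three layers. A coupling argument removes the offset from the algorithm. A scalar process, built from the minorizing measure, converts span contraction into supremum-norm contraction. The envelope theorem of \cite{CMSS20} then does the probabilistic work. Substituting \cite{Cha26} for the last layer would avoid the envelope, at the price of two auxiliary sequences and a preliminary moment bound.

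We need none of these constructions. With $d$ state-action pairs and contraction factor $1-\varepsilon$, we use the seminorm
\[
\spn_p(h):=\Bigl(\sum_{z,z'}|h(z)-h(z')|^p\Bigr)^{1/p},
\qquad p:=\frac{8\log d}{\varepsilon}.
\]
It ignores constants, so the offset disappears. It is within a factor $e^{\varepsilon/4}$ of the span, so the triangle inequality handles the drift. Its square is smooth, so one Taylor expansion handles the noise.

\subsection{Main results and contributions}

\begin{enumerate}
\item \emph{Contraction and equilibrium.} Theorem~\ref{thm:contraction} and Corollary~\ref{cor:equilibrium} recover \cite[Theorem~4.14 and Corollary~4.16]{ASAK26} with the same constants. One estimate for the population update (Lemma~\ref{lem:update}) serves both the exact and the sampled iteration.

\item \emph{Soft Q-learning.} Theorem~\ref{thm:Q} implies \cite[Theorem~5.5]{ASAK26}. It allows every step-size sequence allowed there, and it lowers the leading constant from $8192e^2$ to $512\sqrt e$.

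\item \emph{Learning the equilibrium.} Theorem~\ref{thm:learning} implies the final theorem of that paper, \cite[Theorem~5.9]{ASAK26}, for the same algorithm.
\end{enumerate}
All three hold under a condition strictly weaker than minorization (Remark~\ref{rem:overlap}).

\subsection{Organization}

Section~\ref{sec:mdp} states the single-agent facts, whose short proofs are in Appendix~\ref{app:mdp}. Section~\ref{sec:mfg} treats the exact iteration and Section~\ref{sec:learning} the sampled one. Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
The state set $S$ and action set $A$ are finite, $Z:=S\times A$ and $d:=|Z|$. We write $\Delta(S)$ for the probability vectors on $S$, $\1$ for the constant function one, $\ip{\mu}{g}:=\sum_i\mu(i)g(i)$, and $\spn(g):=\max g-\min g$. For probability vectors $\mu,\mu'$, subtracting from $g$ the midpoint of its range gives
\begin{equation}\label{eq:dual}
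|\ip{\mu-\mu'}{g}|\le\tfrac12\|\mu-\mu'\|_1\,\spn(g).
\end{equation}
We also use $\spn(g)\le2\|g\|_\infty$ and $\|\mu-\mu'\|_1=\max_{\|g\|_\infty\le1}\ip{\mu-\mu'}{g}$.

\section{Entropy-Regularized MDPs and the Span Seminorm}
\label{sec:mdp}

This section concerns a single agent with reward $r:Z\to\R$, transition kernel $P(\cdot\mid z)\in\Delta(S)$ and temperature $\delta>0$. The facts in it are standard.

\subsection{The softmax}

For $q\in\R^A$, let
\[
\lse_\delta(q):=\delta\log\sum_b e^{q(b)/\delta},
\qquad
\sigma_\delta(q)(a):=\frac{e^{q(a)/\delta}}{\sum_b e^{q(b)/\delta}}.
\]
To $Q\in\R^Z$ we attach the value $V_Q(x):=\lse_\delta(Q(x,\cdot))$ and the policy $\pi_Q(\cdot\mid x):=\sigma_\delta(Q(x,\cdot))$.

\begin{lemma}[Soft value and softmax policy]\label{lem:soft}
For all $Q,Q'\in\R^Z$, $x\in S$ and $g\in\R^A$,
\begin{gather}
\spn(V_Q-V_{Q'})\le\spn(Q-Q'),\qquad \spn(V_Q)\le\spn(Q),\label{eq:V}\\
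|\ip{\pi_Q(\cdot\mid x)-\pi_{Q'}(\cdot\mid x)}{g}|\le\frac{\spn(g)\,\spn(Q-Q')}{4\delta},\label{eq:cov}\\
\|\pi_Q(\cdot\mid x)-\pi_{Q'}(\cdot\mid x)\|_1\le\frac{\spn(Q-Q')}{2\delta}.\label{eq:policy}
\end{gather}
\end{lemma}

See Appendix~\ref{app:soft} for the proof.

\subsection{The soft optimality equation}

\begin{assumption}[Pairwise overlap]\label{ass:overlap}
There is $\varepsilon\in(0,1)$ such that $\|P(\cdot\mid z)-P(\cdot\mid z')\|_1\le2(1-\varepsilon)$ for all $z,z'\in Z$.
\end{assumption}

The minorization condition of \cite{ASAK26} asks that $P(\cdot\mid z)\ge\nu$ for all $z$, where $\nu$ is a measure of mass $\varepsilon$. It implies Assumption~\ref{ass:overlap} with the same $\varepsilon$, because each $P(\cdot\mid z)-\nu$ has $\ell^1$-norm $1-\varepsilon$.

Write $(Pg)(z):=\ip{P(\cdot\mid z)}{g}$, and define the soft Q-operator by $TQ:=r+PV_Q$.

\begin{lemma}[Solution and residual bound]\label{lem:T}
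Under Assumption~\ref{ass:overlap}, for all $Q,Q'\in\R^Z$,
\begin{equation}\label{eq:T}
\spn(TQ-TQ')\le(1-\varepsilon)\,\spn(Q-Q').
\end{equation}
There are $\rho\in\R$ and $Q^*\in\R^Z$, the latter unique up to an additive constant, with $TQ^*=Q^*+\rho\1$. For every $Q$,
\begin{equation}\label{eq:residual}
\varepsilon\,\spn(Q-Q^*)\le\spn(TQ-Q).
\end{equation}
In particular, $\spn(Q^*)\le\spn(r)/\varepsilon$.
\end{lemma}

See Appendix~\ref{app:T} for the proof.

A stationary policy $\pi:S\to\Delta(A)$ induces the kernel $P^\pi(y\mid x):=\sum_a\pi(a\mid x)P(y\mid x,a)$. Its regularized average reward from the state $x$ is
\[
\rho^\pi(x):=\liminf_{N\to\infty}\frac1N\,\E^\pi_x\sum_{t=0}^{N-1}\bigl[r(X_t,A_t)-\delta\log\pi(A_t\mid X_t)\bigr].
\]
We call $\pi$ \emph{optimal} if it maximizes $\rho^\pi(x)$ for every $x$.

\begin{lemma}[Optimal policies]\label{lem:verify}
Under Assumption~\ref{ass:overlap}, the policy $\pi_{Q^*}$ is optimal. If $\pi$ is optimal and $\mu\in\Delta(S)$ is invariant for $P^\pi$, then $\pi(\cdot\mid x)=\pi_{Q^*}(\cdot\mid x)$ whenever $\mu(x)>0$.
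\end{lemma}

See Appendix~\ref{app:verify} for the proof.

\section{The Mean-Field Game and Its Equilibrium}
\label{sec:mfg}

\subsection{Model and assumptions}

The kernel $P_m$ and the reward $r_m$ now depend on a population distribution $m\in\Delta(S)$.

\begin{definition}[Mean-field equilibrium]
A pair $(\pi,m)$ is an \emph{equilibrium} if $\pi$ is optimal for $(P_m,r_m)$ and $m$ is invariant for $P_m^\pi$.
\end{definition}

\begin{assumption}[Lipschitz data and uniform overlap]\label{ass:game}
Every $P_m$ satisfies Assumption~\ref{ass:overlap} with the same $\varepsilon$. There are $K_1,L_1\ge0$ such that, for all $x,x',a,a',m,m'$,
\begin{align*}
\|P_m(\cdot\mid x,a)-P_{m'}(\cdot\mid x',a')\|_1
&\le K_1\bigl(\1_{\{x\ne x'\}}+2\cdot\1_{\{a\ne a'\}}+\|m-m'\|_1\bigr),\\
|r_m(x,a)-r_{m'}(x',a')|
&\le L_1\bigl(\1_{\{x\ne x'\}}+\1_{\{a\ne a'\}}+\|m-m'\|_1\bigr).
\end{align*}
\end{assumption}

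These are the hypotheses of \cite{ASAK26}, with minorization relaxed to overlap. Let $T_m$ and $Q_m^*$ be the operator and the solution of Lemma~\ref{lem:T} for $(P_m,r_m)$, and put $\pi_m^*:=\pi_{Q_m^*}$. Since $\spn(r_m)\le2L_1$, that lemma gives
\begin{equation}\label{eq:Qspan}
\spn(Q_m^*)\le2L_1/\varepsilon.
\end{equation}

\begin{definition}[Population update and mean-field operator]
For $m\in\Delta(S)$ and $Q\in\R^Z$, let
\[
\Phi(m,Q):=\sum_{x,a}m(x)\,\pi_Q(a\mid x)\,P_m(\cdot\mid x,a)\in\Delta(S),
\qquad
\calF(m):=\Phi(m,Q_m^*).
\]
\end{definition}

\subsection{Contraction of the mean-field operator}

\begin{lemma}[Lipschitz population update]\label{lem:update}
Under Assumption~\ref{ass:game}, for all $m,m',Q,Q'$,
\[
\|\Phi(m,Q)-\Phi(m',Q')\|_1\le(1-\varepsilon+K_1)\|m-m'\|_1+\frac{K_1}{2\delta}\,\spn(Q-Q').
\]
\end{lemma}

\begin{proof}
Fix $g\in\R^S$ with $\|g\|_\infty\le1$. Put $u(x):=\sum_a\pi_Q(a\mid x)(P_mg)(x,a)$, and define $u'$ in the same way from $(m',Q')$. Then
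\[
\ip{\Phi(m,Q)-\Phi(m',Q')}{g}=\ip{m-m'}{u}+\ip{m'}{u-u'}.
\]
Overlap gives $\spn(u)\le\spn(P_mg)\le2(1-\varepsilon)$. By \eqref{eq:dual}, the first term is therefore at most $(1-\varepsilon)\|m-m'\|_1$. The Lipschitz condition gives $\spn\bigl((P_mg)(x,\cdot)\bigr)\le2K_1$ and $\|P_mg-P_{m'}g\|_\infty\le K_1\|m-m'\|_1$. Changing first the policy, by means of \eqref{eq:cov}, and then the kernel, we bound the second term by
\[
\|u-u'\|_\infty\le\frac{K_1}{2\delta}\,\spn(Q-Q')+K_1\|m-m'\|_1 .
\]
Maximizing over $g$ finishes the proof.
\end{proof}

\begin{theorem}[Contraction of $\calF$]\label{thm:contraction}
Let Assumption~\ref{ass:game} hold, and put
\[
C_Q:=\frac{2L_1}{\varepsilon}\Bigl(1+\frac{K_1}{\varepsilon}\Bigr),
\qquad
C_\calF:=1-\varepsilon+K_1+\frac{K_1C_Q}{2\delta}.
\]
For all $m,m'\in\Delta(S)$,
\[
\spn(Q_m^*-Q_{m'}^*)\le C_Q\|m-m'\|_1,
\qquad
\|\calF(m)-\calF(m')\|_1\le C_\calF\|m-m'\|_1.
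\]
Moreover, $C_\calF<1$ whenever
\begin{equation}\label{eq:threshold}
K_1<\varepsilon
\qquad\text{and}\qquad
\delta>\frac{K_1L_1(\varepsilon+K_1)}{\varepsilon^2(\varepsilon-K_1)}.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:residual} to $T_m$ at $Q:=Q_{m'}^*$, which differs from $T_{m'}Q$ by a constant. Using \eqref{eq:dual}, \eqref{eq:V} and \eqref{eq:Qspan}, we get
\begin{align*}
\varepsilon\,\spn(Q_{m'}^*-Q_m^*)
&\le\spn(T_mQ-T_{m'}Q)
\le2\|r_m-r_{m'}\|_\infty+2\|(P_m-P_{m'})V_Q\|_\infty\\
&\le\bigl(2L_1+K_1\spn(Q)\bigr)\|m-m'\|_1
\le\varepsilon\,C_Q\|m-m'\|_1.
\end{align*}
Lemma~\ref{lem:update} now gives the bound for $\calF$. Condition \eqref{eq:threshold} is the inequality $C_\calF<1$ rearranged.
\end{proof}

\begin{corollary}[Existence, uniqueness and computation]\label{cor:equilibrium}
Under Assumption~\ref{ass:game} and \eqref{eq:threshold}, the map $\calF$ has a unique fixed point $m^*$, and $\|\calF^k(m)-m^*\|_1\le C_\calF^k\|m-m^*\|_1$ for all $m$ and $k$. With $\pi^*:=\pi^*_{m^*}$, the pair $(\pi^*,m^*)$ is an equilibrium. Any equilibrium $(\pi,m)$ has $m=m^*$, and $\pi=\pi^*$ on the support of $m^*$.
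\end{corollary}

\begin{proof}
The first assertion is Banach's theorem. The policy $\pi^*$ is optimal at $m^*$ by Lemma~\ref{lem:verify}, and $\calF(m^*)=m^*$ is the required invariance. If $(\pi,m)$ is any equilibrium, Lemma~\ref{lem:verify} gives $\pi=\pi_m^*$ on the support of $m$. Hence $\calF(m)=mP_m^\pi=m$, and so $m=m^*$.
\end{proof}

\begin{remark}[Overlap is weaker than minorization]\label{rem:overlap}
Let $|S|\ge5$, and let $P_m(\cdot\mid x,a)$ be uniform on $S\setminus\{x\}$. This kernel has no nonzero minorizing measure. It nevertheless satisfies our hypotheses with $K_1=2/(|S|-1)$ and $\varepsilon=1-1/(|S|-1)>K_1$.
\end{remark}

\section{Model-Free Learning of the Equilibrium}
\label{sec:learning}

Assume from now on that $d\ge2$. The learner can query a simulator at any $(z,m)$, and receives $r_m(z)$ together with a fresh sample from $P_m(\cdot\mid z)$.

\subsection{A smooth substitute for the span}

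Set $p:=8\log d/\varepsilon$, so that $p>2$, and for $h\in\R^Z$ let
\[
\spn_p(h):=\Bigl(\sum_{z,z'\in Z}|h(z)-h(z')|^p\Bigr)^{1/p}.
\]
This is the $\ell^p$-norm of a linear image of $h$. It is therefore a seminorm, and adding a constant to $h$ does not change it. The sum has $d^2$ terms, the largest of which is $\spn(h)^p$. Since $d^{2/p}=e^{\varepsilon/4}$,
\begin{equation}\label{eq:compare}
\spn(h)\le\spn_p(h)\le e^{\varepsilon/4}\,\spn(h).
\end{equation}
The next lemma is the classical smoothness inequality for $\ell^p$ (see \cite{DGVW10}), which we prove for completeness.

\begin{lemma}[Adding centered noise]\label{lem:smooth}
Let $h\in\R^Z$, and let $\xi$ be a square-integrable random vector in $\R^Z$ with $\E\xi=0$. Then
\[
\E\bigl[\spn_p(h+\xi)^2\bigr]\le\spn_p(h)^2+(p-1)\,\E\bigl[\spn_p(\xi)^2\bigr].
\]
\end{lemma}

\begin{proof}
The function $\psi(w):=\|w\|_p^2$ is $C^1$ everywhere and $C^2$ away from the origin. For $w\ne0$,
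\[
v^\top\nabla^2\psi(w)\,v
=2(p-1)\frac{\sum_i|w_i|^{p-2}v_i^2}{\|w\|_p^{p-2}}
-2(p-2)\frac{\bigl(\sum_i|w_i|^{p-2}w_iv_i\bigr)^2}{\|w\|_p^{2p-2}}
\le2(p-1)\|v\|_p^2,
\]
where we dropped the second term and applied H\"older's inequality to the first. A line meets the origin at most once, so integrating twice gives
\[
\psi(w+v)\le\psi(w)+\ip{\nabla\psi(w)}{v}+(p-1)\psi(v)
\qquad\text{for all }w,v.
\]
Take for $w$ and $v$ the arrays of pairwise differences of $h$ and of $\xi$. The linear term then has mean zero, and the claim follows on taking expectations.
\end{proof}

\subsection{Soft Q-learning at a fixed population}

We return for a moment to the single agent of Section~\ref{sec:mdp}. The following algorithm, taken from \cite{ASAK26}, is the soft version of relative value iteration Q-learning \cite{ABB01}.

\begin{algo}[Synchronous soft Q-learning]\label{alg:Q}
Choose $Q_0\in\R^Z$, step sizes $\alpha_n$ and a measurable offset $f:\R^Z\to\R$. At step $n\ge0$, for every $z\in Z$, draw a fresh sample $Y_n^z\sim P(\cdot\mid z)$ and set
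\[
Q_{n+1}(z):=(1-\alpha_n)Q_n(z)+\alpha_n\bigl[r(z)+V_{Q_n}(Y_n^z)-f(Q_n)\bigr].
\]
\end{algo}

\begin{theorem}[Mean-square bound for soft Q-learning]\label{thm:Q}
Let Assumption~\ref{ass:overlap} hold, let $Q_0$ be square-integrable and independent of the samples, and let
\begin{equation}\label{eq:steps}
\alpha_n=\frac{4}{\varepsilon(n+n_0)},
\qquad
n_0\ge D:=\frac{512\sqrt e\,\log d}{\varepsilon^3}.
\end{equation}
Then, for every offset $f$ and every $n\ge0$,
\begin{equation}\label{eq:Qbound}
\E\bigl[\spn(Q_n-Q^*)^2\bigr]
\le\sqrt e\;\E\bigl[\spn(Q_0-Q^*)^2\bigr]\Bigl(\frac{n_0}{n+n_0}\Bigr)^3
+\frac{D\,\spn(Q^*)^2}{n+n_0}.
\end{equation}
Moreover, $\E\|\pi_{Q_n}(\cdot\mid x)-\pi_{Q^*}(\cdot\mid x)\|_1^2\le\E[\spn(Q_n-Q^*)^2]/(4\delta^2)$ for every $x\in S$.
\end{theorem}

\begin{proof}
Write $E_n:=Q_n-Q^*$, $s:=\spn(Q^*)$ and $t:=n+n_0$. Note that $t\ge D\ge9$ and $\alpha_n\le1$. Since $TQ^*=Q^*+\rho\1$, the error $E_{n+1}$ differs by a constant from $H_n+\alpha_nM_n$, where
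\[
H_n:=(1-\alpha_n)E_n+\alpha_n(TQ_n-TQ^*),
\qquad
M_n(z):=V_{Q_n}(Y_n^z)-(PV_{Q_n})(z).
\]
Let $\calG_n$ be the $\sigma$-field generated by $Q_0$ and the samples drawn before step $n$. Then $H_n$ is $\calG_n$-measurable and $\E[M_n\mid\calG_n]=0$.

\smallskip\noindent\emph{Step 1 (drift).}
We have $1-\varepsilon\le(1-\frac\varepsilon4)(1-\frac{3\varepsilon}4)\le e^{-\varepsilon/4}(1-\frac{3\varepsilon}4)$. Hence \eqref{eq:T} and \eqref{eq:compare} give $\spn_p(TQ_n-TQ^*)\le(1-\frac{3\varepsilon}4)\,\spn_p(E_n)$. By the triangle inequality,
\[
\spn_p(H_n)\le\Bigl(1-\frac{3\varepsilon\alpha_n}4\Bigr)\spn_p(E_n)=\Bigl(1-\frac3t\Bigr)\spn_p(E_n).
\]

\smallskip\noindent\emph{Step 2 (noise).}
Both terms of $M_n(z)$ lie between $\min V_{Q_n}$ and $\max V_{Q_n}$. By \eqref{eq:V}, it follows that $\|M_n\|_\infty\le\spn(Q_n)\le s+\spn_p(E_n)$. By \eqref{eq:compare},
\[
\spn_p(M_n)^2\le4\sqrt e\,\|M_n\|_\infty^2\le8\sqrt e\,\bigl(s^2+\spn_p(E_n)^2\bigr).
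\]

\smallskip\noindent\emph{Step 3 (recursion).}
Let $u_n:=\E[\spn_p(E_n)^2]$, and apply Lemma~\ref{lem:smooth} conditionally on $\calG_n$. Since $8\sqrt e\,p\,\alpha_n^2=2D/t^2$ and $9+2D\le3t$,
\[
u_{n+1}\le\Bigl(1-\frac3t\Bigr)^2u_n+\frac{2D}{t^2}(s^2+u_n)
\le\Bigl(1-\frac3t\Bigr)u_n+\frac{2Ds^2}{t^2}.
\]
Bernoulli's inequality gives $1-\frac3t\le(\frac t{t+1})^3$, and $(1-\frac3t)\frac1t+\frac2{t^2}=\frac{t-1}{t^2}\le\frac1{t+1}$. Induction on $n$ therefore yields
\[
u_n\le u_0\Bigl(\frac{n_0}{n+n_0}\Bigr)^3+\frac{Ds^2}{n+n_0}.
\]
By \eqref{eq:compare}, this implies \eqref{eq:Qbound}. The policy bound follows from \eqref{eq:policy}.
\end{proof}

\begin{remark}[Comparison with earlier bounds]\label{rem:compare}
(i) Theorem~5.5 of \cite{ASAK26} uses the same formula for $\alpha_n$ and requires $n_0\ge2560e\log d/\varepsilon^3$, which exceeds $D$. Its conclusion is \eqref{eq:Qbound} with the exponent $2$ in place of $3$, and with the larger constant $8192e^2\log d/\varepsilon^3$ in place of $D$. It therefore follows from Theorem~\ref{thm:Q}.

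(ii) The exponent used in \cite{CMSS20,Cha26} is of order $\log d$. This distorts the norm by a fixed factor, which can destroy a contraction of modulus $1-\varepsilon$. The extra factor $1/\varepsilon$ in our $p$ preserves the contraction and still gives the order $\log d/(\varepsilon^3n)$. Those papers treat arbitrary norms, whereas we use the fact that the span is a maximum of $d^2$ linear forms.
\end{remark}

\subsection{Learning the equilibrium}

The sampled iteration of \cite{ASAK26} is as follows.

\begin{algo}[Model-free mean-field iteration]\label{alg:mfg}
Choose $m_0\in\Delta(S)$ and sample sizes $n_k\ge0$ and $N_k\ge1$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg:Q} for $(P_{m_k},r_{m_k})$ for $n_k$ steps, starting from $0$, with the step sizes \eqref{eq:steps}. Call the result $\widehat Q_k$, and put $\widehat\pi_k:=\pi_{\widehat Q_k}$.
\item[(b)] For each $z$, draw fresh samples $Y^z_{k,1},\dots,Y^z_{k,N_k}$ from $P_{m_k}(\cdot\mid z)$. Let $\widehat P_k(\cdot\mid z)$ be their empirical distribution.
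\item[(c)] Set $m_{k+1}:=\sum_{x,a}m_k(x)\,\widehat\pi_k(a\mid x)\,\widehat P_k(\cdot\mid x,a)$.
\end{enumerate}
\end{algo}

\begin{theorem}[Convergence of the model-free iteration]\label{thm:learning}
Let Assumption~\ref{ass:game} and \eqref{eq:threshold} hold, let $(\pi^*,m^*)$ be as in Corollary~\ref{cor:equilibrium}, and put
\[
\beta(n):=\Bigl(\frac{2L_1}{\varepsilon}\Bigr)^2\Bigl[\sqrt e\Bigl(\frac{n_0}{n+n_0}\Bigr)^3+\frac{D}{n+n_0}\Bigr],
\qquad
\bar\eta_k:=\frac{K_1}{2\delta}\sqrt{\beta(n_k)}+\sqrt{\frac{|S|}{N_k}}.
\]
For every $k\ge0$ and $x\in S$, the output of Algorithm~\ref{alg:mfg} satisfies
\begin{align}
\E\|m_k-m^*\|_1&\le C_\calF^k\|m_0-m^*\|_1+\sum_{j=0}^{k-1}C_\calF^{k-1-j}\,\bar\eta_j,\label{eq:mbound}\\
\E\|\widehat\pi_k(\cdot\mid x)-\pi^*(\cdot\mid x)\|_1&\le\frac{\sqrt{\beta(n_k)}}{2\delta}+\frac{C_Q}{2\delta}\,\E\|m_k-m^*\|_1.\label{eq:pibound}
\end{align}
\end{theorem}

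\begin{proof}
Write $e_k:=\E\|m_k-m^*\|_1$.

\smallskip\noindent\emph{Step 1 (Q-function and policy).}
Apply Theorem~\ref{thm:Q} conditionally on the first $k$ rounds. With \eqref{eq:Qspan} and Jensen's inequality, it gives $\E\,\spn(\widehat Q_k-Q^*_{m_k})\le\sqrt{\beta(n_k)}$. By Theorem~\ref{thm:contraction},
\begin{equation}\label{eq:qk}
\E\,\spn(\widehat Q_k-Q^*_{m^*})\le\sqrt{\beta(n_k)}+C_Q\,e_k.
\end{equation}
Together with \eqref{eq:policy}, this proves \eqref{eq:pibound}.

\smallskip\noindent\emph{Step 2 (population).}
Condition on all samples drawn before part (b) of round $k$. Then $m_{k+1}$ is the average of the $N_k$ independent random probability vectors
\[
y\mapsto\sum_{x,a}m_k(x)\,\widehat\pi_k(a\mid x)\,\1_{\{Y^{x,a}_{k,i}=y\}},
\qquad i=1,\dots,N_k.
\]
Each has mean $\Phi(m_k,\widehat Q_k)$ and Euclidean norm at most one. Hence $\E\|m_{k+1}-\Phi(m_k,\widehat Q_k)\|_2^2\le1/N_k$, and by Cauchy--Schwarz the expected $\ell^1$-distance is at most $\sqrt{|S|/N_k}$. Since $m^*=\Phi(m^*,Q^*_{m^*})$, Lemma~\ref{lem:update} and \eqref{eq:qk} give
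\[
e_{k+1}\le\sqrt{\frac{|S|}{N_k}}+(1-\varepsilon+K_1)e_k+\frac{K_1}{2\delta}\Bigl(\sqrt{\beta(n_k)}+C_Q\,e_k\Bigr)
=C_\calF\,e_k+\bar\eta_k.
\]
Iterating this inequality proves \eqref{eq:mbound}.
\end{proof}

By Remark~\ref{rem:compare}(i), our $\beta(n)$ is no larger than the function of the same name in \cite{ASAK26}, and the other constants agree. Thus Theorem~\ref{thm:learning} implies \cite[Theorem~5.9]{ASAK26}. The consequences for the sample sizes drawn there follow as well.

\begin{corollary}[Choice of sample sizes]
In the setting of Theorem~\ref{thm:learning}, both expected errors tend to zero if $n_k,N_k\to\infty$. If $\bar\eta_j\le\eta\,\theta^j$ for all $j$, where $\theta\in(C_\calF,1]$, then
\[
\E\|m_k-m^*\|_1\le C_\calF^k\|m_0-m^*\|_1+\frac{\eta\,\theta^k}{\theta-C_\calF}.
\]
In particular, both errors are $O(C_\calF^k+n^{-1/2}+N^{-1/2})$ for constant sample sizes $n$ and $N$. They are $O(\theta^k)$ if $n_k$ and $N_k$ are at least a positive multiple of $\theta^{-2k}$.
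\end{corollary}

\begin{proof}
The sum in \eqref{eq:mbound} equals $\sum_{i<k}C_\calF^i\,\bar\eta_{k-1-i}$. If $\bar\eta_j\to0$, it tends to zero by dominated convergence. If $\bar\eta_j\le\eta\theta^j$, it is at most $\eta(\theta^k-C_\calF^k)/(\theta-C_\calF)$. The remaining claims follow from $\beta(n)=O(1/n)$ and \eqref{eq:pibound}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have derived the contraction and learning theorems of \cite{ASAK26} from three estimates: the residual bound \eqref{eq:residual}, the Lipschitz bound for the population update, and the smoothness of $\spn_p^2$. The main saving comes from choosing one seminorm that ignores constants, preserves the contraction and has a smooth square. The proof of \eqref{eq:Qbound} uses the log-sum-exp only through \eqref{eq:V}. The hard maximum also satisfies \eqref{eq:V}, so the same proof and constants apply to unregularized synchronous relative value iteration Q-learning.

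\appendix
\section{Proofs for Section~\ref{sec:mdp}}
\label{app:mdp}

\subsection{Proof of Lemma~\ref{lem:soft}}
\label{app:soft}

The map $\lse_\delta$ is monotone and commutes with adding constants. Hence $\min(Q-Q')\le V_Q-V_{Q'}\le\max(Q-Q')$, which gives the first part of \eqref{eq:V}. The second part is the case $Q'=0$, because $V_0$ is constant.

Put $h:=(Q-Q')(x,\cdot)$ and $\mu_t:=\sigma_\delta(Q'(x,\cdot)+th)$. Differentiation gives $\frac{d}{dt}\mu_t(a)=\mu_t(a)\bigl(h(a)-\ip{\mu_t}{h}\bigr)/\delta$. A standard deviation is at most half the span, so by Cauchy--Schwarz
\[
\Bigl|\frac{d}{dt}\ip{\mu_t}{g}\Bigr|=\frac{|\mathrm{Cov}_{\mu_t}(g,h)|}{\delta}\le\frac{\spn(g)\,\spn(h)}{4\delta}.
\]
Since $\spn(h)\le\spn(Q-Q')$, integrating over $t\in[0,1]$ gives \eqref{eq:cov}. Maximizing over $\|g\|_\infty\le1$ gives \eqref{eq:policy}.\qed

\subsection{Proof of Lemma~\ref{lem:T}}
\label{app:T}

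By \eqref{eq:dual} and overlap, $\spn(Pg)\le(1-\varepsilon)\spn(g)$. With \eqref{eq:V}, this proves \eqref{eq:T}. Thus $T$ induces a contraction of the normed space $(\R^Z/\R\1,\spn)$, and Banach's theorem provides $Q^*$ and $\rho$. Next,
\[
\spn(Q-Q^*)\le\spn(Q-TQ)+\spn(TQ-TQ^*)\le\spn(Q-TQ)+(1-\varepsilon)\spn(Q-Q^*),
\]
which is \eqref{eq:residual}. For the last claim take $Q=0$, and note that $T0-r$ is constant.\qed

\subsection{Proof of Lemma~\ref{lem:verify}}
\label{app:verify}

Put $V:=V_{Q^*}$, so that $Q^*(x,a)=V(x)+\delta\log\pi_{Q^*}(a\mid x)$. For any policy $\pi$ and any pair with $\pi(a\mid x)>0$, the equation $TQ^*=Q^*+\rho\1$ becomes
\[
r(x,a)-\delta\log\pi(a\mid x)=\rho+V(x)-(PV)(x,a)-\delta\log\frac{\pi(a\mid x)}{\pi_{Q^*}(a\mid x)}.
\]
Let $\kappa(x)\ge0$ be the relative entropy of $\pi(\cdot\mid x)$ with respect to $\pi_{Q^*}(\cdot\mid x)$. It vanishes exactly when the two distributions agree. Sum the identity along a trajectory and take expectations. The terms in $V$ telescope, leaving
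\[
\rho^\pi(x)=\rho-\delta\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E_x^\pi\,\kappa(X_t).
\]
Hence $\rho^\pi\le\rho$, with equality for $\pi=\pi_{Q^*}$. If $\pi$ is optimal, the averages on the right tend to zero for every $x$. If moreover $\mu$ is invariant for $P^\pi$, their mean under $x\sim\mu$ equals $\ip{\mu}{\kappa}$ for every $N$. So $\ip{\mu}{\kappa}=0$, and $\kappa$ vanishes on the support of $\mu$.\qed

\end{document}
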